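# A Sharp Alignment Threshold for Multiple Kernel Clustering with Arbitrary Local Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple kernel clustering (MKC) methods often localize a set of base kernels and then fuse them so that the result aligns with an unknown partition. Existing theory does not say *how much alignment the local kernels must carry* or *how they should be fused*. In this paper, we answer both questions for views that are conditionally independent given the clusters, with no model for the individual views. Let $\alpha_p$ be $\sqrt n$ times the kernel-target alignment of the $p$-th local kernel. We give an algorithm that uses no labels, runs in time polynomial in $n$, and beats random guessing by a constant margin whenever $\sum_p\alpha_p^2/(1+\alpha_p^2)>1$. For every choice of the $\alpha_p$ with this sum below one, we construct a two-cluster model in which no algorithm does so. The algorithm moves each local kernel to a nearest normalized kernel and takes the harmonic mean of the results. In contrast, the leading eigenvectors of every weighted combination can be orthogonal to the labels, however large the $\alpha_p$ are.

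**Index Terms**—Multiple kernel clustering, Kernel alignment, Local kernel, Recovery threshold.

## 1 Introduction

When the same samples are described by several views, each view gives a kernel, and multiple kernel clustering (MKC) seeks one partition from all of them. A single view is often misleading. Its most visible groups may reflect pose or lighting, while the classes appear only as a slight tendency of neighbors to share a label. The hope is that this tendency is common to the views and the rest is not.

Two ideas have proved useful in practice. Local kernel alignment keeps only the similarities inside neighborhoods [2]. Optimal neighborhood learning lets the fused kernel leave the set of weighted combinations [3]. Liu et al. [1] unite the two in ON-ALK, with neighborhoods that follow the local density, and report clear empirical gains.

The relevant theory falls into three groups. The first controls the generalization error or the learned weights [1], [4]. It concerns the objective and does not say whether the classes are found. The second recovers the classes under separation or spectral gap conditions [5], [6], [7]. The third concerns block models, where exact thresholds are known [8], [9] and have been extended to weighted edges and several layers [10], [11]; see also [12]. There, edges or hyperedges are independent given the labels. Local kernels are not of this kind. Their neighborhoods overlap heavily, and they may have many cuts far better than the true one.

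Two questions therefore remain: *how much alignment is needed*, and *which fusion rule makes full use of it*. We study them under the usual multi-view assumption of conditional independence [13], allowing each view an arbitrary geometry. The answer depends on one number,

$$\Lambda=\sum_{p=1}^m\frac{\alpha_p^2}{1+\alpha_p^2},\tag{1}$$

where $\alpha_p/\sqrt n$ is the alignment of the $p$-th local kernel. To our knowledge, no sharp threshold was previously known for arbitrary views. Our contributions are as follows:

- We prove that $\Lambda>1$ suffices for clustering better than chance in polynomial time, for any fixed number of clusters with any proportions. For two views the condition is $\alpha_1\alpha_2>1$.
- We prove that the condition cannot be weakened. For all $(\alpha_p)$ with $\Lambda<1$, there is a two-cluster model in which every estimator fails.
- We show that the threshold is attained by a harmonic mean of optimal neighborhood kernels, and that weighted combinations do not attain it. The key step is an entropy argument that rules out spurious solutions.

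Section 2 reviews related work and Section 3 presents the algorithm. Section 4 establishes the threshold. Section 5 makes the comparison with weighted combinations. Sections 6 and 7 discuss limitations and conclude. The two longer proofs are in the appendices.

## 2 Related Work

In this section, we recall local kernels, kernel alignment and the Bethe Hessian.

### 2.1 Local and optimal neighborhood kernels

A kernel matrix is *normalized* if it is positive semi-definite with unit diagonal. Given such a $\mathbf K$ and a threshold $\zeta$, the neighborhood of sample $i$ in [1] is $\Omega^{(i)}=\{j:\mathbf K_{ij}\ge\zeta\}$. Summing the restrictions of $\mathbf K$ to these sets gives, off the diagonal,

$$\mathbf A_{jl}=\mathbf K_{jl}\cdot\#\{i: j,l\in\Omega^{(i)}\}.\tag{2}$$

If each neighborhood has at most $\mu$ members, the absolute row sums of $\mathbf A$ are at most $\mu^2$. Bounded row sums are the only feature of locality that we use. Unlike [1], which takes neighborhoods from the average kernel, we localize each view separately.

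In [1], [3], the fused kernel is a positive semi-definite matrix near $\mathbf K_{\boldsymbol\beta}=\sum_p\beta_p\mathbf K_p$, found by a projection. We also use a projection, namely the nearest correlation matrix [14], but apply it before fusion.

### 2.2 Kernel alignment

For two equal clusters with label vector $y\in\{\pm1\}^n$, the kernel-target alignment [15] of $\mathbf A$ is $y^\top\mathbf Ay/(n\|\mathbf A\|_F)$. We write it as $\alpha/\sqrt n$. For a neighbor graph with average degree $\mu$, in which a fraction $(1+\lambda)/2$ of the edges lie within clusters, $\alpha^2=\mu\lambda^2$.

### 2.3 The Bethe Hessian

In the symmetric two-block model, recovery is possible exactly above the Kesten–Stigum threshold $\mu\lambda^2=1$ [8], [9]. Eq. (1) takes this form when there are many weak views. The Bethe Hessian [16] is a symmetric matrix that reaches this threshold [17], [18]. It is also the basis of robust algorithms that use only its delocalized negative directions [19], [20].

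Our fused matrix is a Bethe Hessian in which a whole view plays the role of one factor. Its algebraic form appears in [21], and a related expression in Lehner's formula for norms of free sums [22]. The existing recovery proofs depend on counting long paths in a specified random graph. We use only words of bounded length, as in the theory of freeness over the diagonal [23], together with a first moment bound. Entropy has been used for other spectral questions in [24], [25]. Permutation invariance was used as a model of noise in [26], where constant factor approximations for balanced cut are obtained.

## 3 The Proposed Algorithm

In this section, we state the model, derive the fusion formula and give the algorithm.

### 3.1 Setting

There are $n$ samples in clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$. The numbers $k\ge2$ and $m$ are fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

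For vectors, let $\langle x,x'\rangle=x^\top x'/n$ and $\|x\|_n^2=\langle x,x\rangle$. For matrices, let $\tau=\mathrm{Tr}/n$ and $\|\mathbf X\|_\tau^2=\tau(\mathbf X\mathbf X^*)$, and let $\|\mathbf X\|$ be the operator norm.

The projector $\mathbf P$ replaces each entry of a vector by its cluster mean, and $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/n$ centers it. The range $\mathcal Y$ of $\mathbf P\boldsymbol\Pi$ is the space of cluster contrasts. Let $\mathcal G$ be the group of permutations that preserve every cluster.

**Assumption 1.** There are constants $c_0,L>0$ such that:

1. Each cluster has at least $c_0n$ samples.
2. Given the clusters, the matrices $\mathbf A_1,\dots,\mathbf A_m$ are independent, and the law of each is invariant under relabeling by $\mathcal G$.
3. Each $\mathbf A_p$ is symmetric, with zero diagonal and absolute row sums at most $L$.

Item 2 holds whenever the samples are i.i.d., their views are independent given the label, and $\mathbf A_p$ is computed from view $p$ without regard to the order of the samples. The distributions are arbitrary and may depend on $n$.

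**Definition 1.** View $p$ has *strength at least* $\alpha_p>0$ if there are constants $s_p,v_p>0$ with $\alpha_p=s_p/\sqrt{v_p}$ such that, w.h.p.,

$$\|\mathbf A_p\|_\tau^2\le v_p,\qquad \langle y,\mathbf A_py\rangle\ge s_p\|y\|_n^2\quad\forall y\in\mathcal Y.\tag{3}$$

Every view has strength at least $0$.

For two equal clusters this is the $\alpha$ of Section 2.2. In general it measures the least aligned contrast.

We use two conventions in the proofs. First, by item 2 we may draw $\mathbf A_p$ and then relabel it by an independent uniform $\sigma_p\in\mathcal G$. We condition on a first draw that satisfies Eq. (3) whenever $\alpha_p>0$, so that only the $\sigma_p$ are random. A matrix or vector *belongs to view $p$* if it is a deterministic one relabeled by $\sigma_p$.

Second, a family of matrices is *almost local* if, for each $\epsilon>0$, every member is within $\epsilon$ in operator norm of a matrix whose absolute row and column sums are at most some $L_\epsilon$ independent of $n$. This property is preserved by sums, products and taking diagonals. By the Weierstrass theorem, it is also preserved by continuous functions of symmetric matrices. Similarly, vectors are *almost bounded* if they are within $\epsilon$ in $\|\cdot\|_n$ of vectors with entries bounded by $L_\epsilon$. Almost local matrices preserve almost boundedness. All constants and $o(1)$ terms below depend on the matrices only through the stated bounds and the $L_\epsilon$.

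### 3.2 The proposed formula

The first step chooses the scale of each view. The matrix $\mathbf I+t\mathbf A_p$ need not be positive semi-definite at the scale $t$ that we require. We therefore replace it by the optimal kernel in its neighborhood,

$$\mathbf Q_p(t)=\arg\min_{\mathbf Q}\|\mathbf Q-\mathbf I-t\mathbf A_p\|_F^2\quad s.t.\ \ \mathbf Q\succeq0,\ \mathbf Q_{ii}=1\ \forall i.\tag{4}$$

Omitting $p$ and $t$, define two measures of the local density around sample $i$:

$$r_i=\sum_{j\ne i}\mathbf Q_{ij}^2,\qquad d_i=(\mathbf Q^2)_{ii}-t(\mathbf Q\mathbf A)_{ii}.\tag{5}$$

Let $\bar r=\|\mathbf Q-\mathbf I\|_\tau^2$ be the mean of $r$. The next proposition will show that the projection loses no alignment unless $d$ itself depends on the cluster.

**Proposition 1.** Let $\mathbf A$ satisfy item 3 of Assumption 1, let $\|\mathbf A\|_\tau^2\le v$, and let $t\ge0$ range over a bounded interval.

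(a) The matrices $\mathbf Q(t)$ are almost local, and $r,d$ have bounded entries.

(b) $\bar r(0)=0$, and $t\mapsto\sqrt{\bar r(t)}$ is $\sqrt v$-Lipschitz.

(c) If every cluster mean of $d$ is within $\delta$ of its overall mean, then every $y\in\mathcal Y$ with $\|y\|_n=1$ satisfies

$$\langle y,\mathbf Qy\rangle-1\ge\bar r+t\big(\langle y,\mathbf Ay\rangle-\sqrt{v\bar r}\big)-\delta.\tag{6}$$

*Proof.* Since $\mathbf I$ is strictly feasible, the optimality conditions give $\mathbf Q=t\mathbf A+\mathbf D+\mathbf U$ with $\mathbf D$ diagonal, $\mathbf U\succeq0$ and $\mathbf Q\mathbf U=0$. Thus $\mathbf Q$ is the positive part of $t\mathbf A+\mathbf D$. Multiplying by $\mathbf Q$ and taking diagonals gives $\mathbf D_{ii}=d_i$.

Also $d_i=1-\mathbf U_{ii}\le1$, so $\|\mathbf Q\|\le1+tL$. By Eq. (5), $r$ and $d$ are bounded. Hence $t\mathbf A+\mathbf D$ has bounded row sums, which proves (a). Part (b) holds because projection onto a convex set is a contraction.

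For (c), we have $\tau(\mathbf Q\mathbf A)=\tau((\mathbf Q-\mathbf I)\mathbf A)\le\sqrt{v\bar r}$, so $\tau(\mathbf D)\ge1+\bar r-t\sqrt{v\bar r}$. The number $\langle y,\mathbf Dy\rangle$ is a convex combination of the cluster means of $d$, and so is at least $\tau(\mathbf D)-\delta$. Now use $\mathbf Q\succeq t\mathbf A+\mathbf D$. ∎

The second step is the fusion. For an integer $N$ and scales $t_1,\dots,t_m$, we center the kernels, add a small ridge, and sum the inverses:

$$\mathbf J_p=\mathbf I+\Big(1-\frac1N\Big)\boldsymbol\Pi\big(\mathbf Q_p(t_p)-\mathbf I\big)\boldsymbol\Pi,\qquad \mathbf F=\sum_{p=1}^m\mathbf J_p^{-1}-(m-1)\mathbf I.\tag{7}$$

The negative eigenvalues of $\mathbf F$ correspond to the eigenvalues of the harmonic mean $m(\sum_p\mathbf J_p^{-1})^{-1}$ that exceed $m/(m-1)$. We seek a negative direction that is spread over many samples by solving

$$\min_{\mathbf Y}\ \tau(\mathbf F\mathbf Y)\quad s.t.\ \ \mathbf Y\succeq0,\ \mathbf Y\mathbf 1=0,\ \mathbf Y_{ii}\le1\ \forall i.\tag{8}$$

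### 3.3 Optimization and complexity

**Algorithm 1** Harmonic fusion of local kernels

**Input:** $\{\mathbf A_p\}_{p=1}^m$. **Parameters:** an integer $N$ and $\eta>0$. **Output:** a set $S$ of samples.

1. For each $p$ and each $t\in\{0,1/N,2/N,\dots,N\}$, compute $\mathbf Q_p(t)$, $r_p(t)$ and $d_p(t)$.
2. If some $x\in\{\boldsymbol\Pi r_p(t),\boldsymbol\Pi d_p(t)\}$ has $\langle x,\mathbf A_qx\rangle\ge\eta$ for some $q\ne p$, accept $x$ and go to Step 4.
3. For each tuple $(t_1,\dots,t_m)$ of grid points with $\sum_p\bar r_p(t_p)/(1+\bar r_p(t_p))\le1-1/N$, solve Eq. (8). Draw $n$ vectors from $\mathcal N(0,\mathbf Y)$, clip their entries to $[-1/\eta,1/\eta]$, and center them. If one of the resulting $x$ has $\langle x,\mathbf Fx\rangle\le-\eta$, accept it and go to Step 4. If no tuple succeeds, report failure.
4. Put each sample $i$ in $S$ independently with probability $(1+x_i/\|x\|_\infty)/2$.

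Step 2 detects clusters that differ in local density, by testing the density in one view against another view. The algorithm solves $O((N^2+1)^m)$ semi-definite programs, so it is polynomial in $n$. We treat their solutions as exact, since inverse polynomial errors are absorbed by the margins below.

## 4 Recovery Threshold

In this section, we show that the threshold is $\Lambda=1$.

**Theorem 1.** *Let Assumption 1 hold, let view $p$ have strength at least $\alpha_p$, and suppose $\Lambda>1$. For every large enough $N$, and then every small enough $\eta$, there is $\varepsilon>0$ such that w.h.p. Algorithm 1 returns a set $S$ with*

$$\max_{a,b}\Big(\frac{\#(S\cap\mathcal C_a)}{n_a}-\frac{\#(S\cap\mathcal C_b)}{n_b}\Big)\ge\varepsilon.\tag{9}$$

*The choices of $N,\eta,\varepsilon$ depend only on $m,k,c_0,L$ and the constants in Eq. (3).*

Eq. (9) is the standard notion of weak recovery. It keeps the normalized mutual information away from zero. For equal clusters it gives accuracy at least $(1+\varepsilon)/k$.

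**Theorem 2.** *Let $\alpha_1,\dots,\alpha_m\ge0$ have $\Lambda<1$. There is a model with two uniformly random equal clusters that satisfies Assumption 1, in which view $p$ has strength at least $\alpha_p$, and in which the left side of Eq. (9) tends to zero in probability for every estimator $S$.*

The main tool for Theorem 1 is the following result. It says that, on bounded vectors, harmonic fusion commutes with compression to the clusters.

**Theorem 3.** *Let the clusters have size at least $c_0n$, and fix $c\in(0,1)$. For each $p$, let $\mathbf J_p$ be symmetric and almost local and belong to view $p$, with*

$$\mathbf J_p\succeq c\mathbf I,\qquad\mathbf J_p\mathbf 1=\mathbf 1,\qquad\max_i|(\mathbf J_p)_{ii}-1|=o(1).$$

*Let $\omega_p$ be the largest cluster mean of $i\mapsto\sum_{j\ne i}(\mathbf J_p)_{ij}^2$, and suppose*

$$\sum_p\frac{\omega_p}{1+\omega_p}\le1-c.\tag{10}$$

*Define $\mathbf B_p:\mathcal Y\to\mathcal Y$ by $\mathbf B_py=\mathbf P\mathbf J_py$, and put*

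$$\mathbf F=\sum_p\mathbf J_p^{-1}-(m-1)\mathbf I,\qquad\boldsymbol\Gamma=\sum_p\mathbf B_p^{-1}-(m-1)\mathbf I.$$

*(i) For all $M,\epsilon>0$, w.h.p. every $x\perp\mathbf 1$ with $\|x\|_\infty\le M$ satisfies $\langle x,\mathbf Fx\rangle\ge\langle\mathbf Px,\boldsymbol\Gamma\mathbf Px\rangle-\epsilon$.*

*(ii) For each $\epsilon>0$ there is $M$ such that, w.h.p., every $y\in\mathcal Y$ with $\|y\|_n=1$ equals $\mathbf Px$ for some $x$ with $\|x\|_\infty\le M$ and $\langle x,\mathbf Fx\rangle\le\langle y,\boldsymbol\Gamma y\rangle+\epsilon$.*

Since $\boldsymbol\Gamma\succeq-(m-1)\mathbf I$, part (i) makes a negative value of $\langle x,\mathbf Fx\rangle$ a certificate of between-cluster variance. Theorems 3 and 2 are proved in Appendices A and B.

*Proof of Theorem 1.* The function $f(\theta)=\sum_p\theta\alpha_p^2/(1+\theta\alpha_p^2)$ increases strictly from $f(0)=0$ to $f(1)>1$. Let $f(\theta_0)=1$ and fix $\theta\in(\theta_0,\sqrt{\theta_0})$. Then

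$$f(\theta^2)<1<f(\theta).\tag{11}$$

Each term of $\Lambda$ is below one, so at least two views have $\alpha_p>0$. Let $s_*$ be the least $s_p$ among the views with $\alpha_p>0$.

Every accepted vector is centered and has bounded entries. It suffices to show that w.h.p. some $x$ is accepted and $\|\mathbf Px\|_n$ is bounded below. Two cluster means of $x$ then differ by at least $\|\mathbf Px\|_n$, and Eq. (9) follows from Hoeffding's inequality.

i) **The density test.** By Proposition 3(d) in Appendix A, w.h.p. every test in Step 2 has
$$\langle x,\mathbf A_qx\rangle=\langle\mathbf Px,\mathbf A_q\mathbf Px\rangle+o(1).$$
An accepted vector therefore has $\|\mathbf Px\|_n^2\ge\eta/(2L)$. If some tested vector has $\|\mathbf Px\|_n^2>2\eta/s_*$, it passes against any $q\ne p$ with $\alpha_q>0$, and we are done.

The value $\|\mathbf Px\|_n$ does not depend on the $\sigma_p$, so we may assume from now on that no tested vector is of this kind. Every cluster mean of every $r_p(t)$ and $d_p(t)$ is then within $\delta=\sqrt{2\eta/(s_*c_0)}$ of its overall mean.

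ii) **Every vector accepted in Step 3 is informative.** The matrices in Eq. (7) are almost local, with $\mathbf J_p\succeq\mathbf I/N$ and $\mathbf J_p\mathbf 1=\mathbf 1$. Centering changes $\mathbf Q_p-\mathbf I$ by $O(n^{-1/2})$, both entrywise and in $\|\cdot\|_\tau$. Hence the diagonal of $\mathbf J_p$ tends to one, and $\omega_p\le\bar r_p(t_p)+\delta+o(1)$.

For small $\eta$, Theorem 3 thus applies with $c=1/(2N)$ to every tuple examined in Step 3. By part (i), w.h.p. any vector accepted there has $\|\mathbf Px\|_n^2\ge\eta/(2m)$.

iii) **Some vector is accepted.** If $\alpha_p=0$, take $t_p=0$, so that $\mathbf B_p=\mathbf I$. Otherwise let $t_p$ be the largest grid point with $\bar r_p(t_p)\le\theta^2\alpha_p^2$. By Eq. (11), this tuple qualifies for Step 3 when $N$ is large. By Eq. (6), every unit $y\in\mathcal Y$ satisfies

$$\langle y,\mathbf Q_py\rangle-1+\delta\ge\bar r_p+t_p\sqrt{v_p}\,\big(\alpha_p-\sqrt{\bar r_p}\big).$$

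If $t_p=N$, the right side is at least $Ns_p(1-\theta)$, which exceeds $\theta\alpha_p^2$ for large $N$. If $t_p<N$, Proposition 1(b) gives
$$t_p\sqrt{v_p}\ge\sqrt{\bar r_p}\ge\theta\alpha_p-\sqrt{v_p}/N.$$
The right side is then at least $\alpha_p\sqrt{\bar r_p}\ge\theta\alpha_p^2-s_p/N$.

In both cases $\mathbf B_p\succeq(1+\theta\alpha_p^2-O(1/N)-\delta)\mathbf I$. For large $N$ and small $\eta$, it follows that $\boldsymbol\Gamma\preceq-2b\mathbf I$, where $b=(f(\theta)-1)/4>0$.

Theorem 3(ii) now gives w.h.p. a centered $x$ with $\|x\|_\infty\le M$ and $\langle x,\mathbf Fx\rangle\le-b$. Here $M$ does not depend on $\eta$. The matrix $xx^\top/M^2$ is feasible in Eq. (8), so the optimum is at most $-b/M^2$.

Let $g\sim\mathcal N(0,\mathbf Y)$ for the optimal $\mathbf Y$, and let $x'$ be its clipped and centered version. Then $\mathbb E\|x'-g\|_n^2=O(\eta^2)$. Hence, for small $\eta$,
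$$\mathbb E\langle x',\mathbf Fx'\rangle\le-b/M^2+O(\eta)\le-2\eta.$$
Since $\langle x',\mathbf Fx'\rangle\ge-m/\eta^2$ always, each draw is accepted with probability at least $\eta^3/m$. One of the $n$ draws is therefore accepted w.h.p. ∎

## 5 Comparison with Weighted Combinations

Liu et al. [1] argue that weighted combinations restrict the fused kernel too much. In this section, we show that the loss can be total.

**Proposition 2.** For all $m\ge2$ and $\alpha>0$, there are two equal clusters and normalized kernels $\mathbf K_p$ with the following properties. The matrices $\mathbf K_p-\mathbf I$ satisfy Assumption 1 and have strength at least $\alpha$. Yet for every $\boldsymbol\beta$ in the simplex, the label vector $y$ is orthogonal to the leading $\Omega(n)$ eigenvectors of $\mathbf K_{\boldsymbol\beta}$.

*Proof.* Fix an integer $a$. In each view, split the samples uniformly at random into blocks that contain $(m+1)a+1$ samples from each cluster. Within a block, join each sample to all others in its own cluster. Join the two halves by an $ma$-regular bipartite graph.

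The adjacency matrix $\mathbf A_p$ has degree $\mu=(2m+1)a$ and satisfies $\mathbf A_py=ay$. Its squared strength is $a^2/\mu=a/(2m+1)$, which is as large as we wish. Put $\mathbf K_p=\mathbf I+\mathbf A_p/\mu$.

For any $\boldsymbol\beta$, the vector $y$ is an eigenvector of $\sum_p\beta_p\mathbf A_p$ with eigenvalue $a$. Choose $p$ with $\beta_p\ge1/m$. Since degrees are bounded, we can greedily pick $\Omega(n)$ blocks of view $p$ with no edge of any view between two of them. All entries are nonnegative, so the Rayleigh quotient on the span of their indicators is at least $\mu/m>a$. Thus $\Omega(n)$ eigenvalues exceed $a$, and their eigenvectors are orthogonal to $y$. ∎

The neighborhood step of [3] does not repair this. If $\mathbf H$ holds the leading eigenvectors and $\rho$ is the penalty, that step returns the positive part of $\mathbf K_{\boldsymbol\beta}-(\mathbf I-\mathbf H\mathbf H^\top)/\rho$, for which $\mathbf H$ is again optimal. Algorithm 1 succeeds on the same data as soon as $\alpha^2>1/(m-1)$.

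## 6 Discussion and Future Work

**Choice of neighborhoods.** Suppose each view offers a fixed finite list of local kernels, for instance from several kernel functions or thresholds $\zeta$. Let Steps 1–3 range over these lists. The same proof gives Theorem 1 with the strongest member of each list. Thus $\zeta$ can be selected without labels and with no loss in the threshold.

If the row sums are only uniformly integrable, delete the rows and columns whose sums exceed a large $L$. This does not increase $\|\mathbf A_p\|_\tau$ and lowers $s_p$ by an arbitrarily small amount. So $\Lambda>1$ still suffices.

**Strength of the conclusion.** Alignment alone cannot guarantee more than weak recovery. Take independent uniform binary labels, and let each view see a noisy copy that is correct with probability $(1+\epsilon)/2$. Group samples with equal copies at random into cliques of size $\mu$. Then $\alpha_p^2$ is about $\mu\epsilon^4$, which can be arbitrarily large, but the expected accuracy is at most $(1+m\epsilon)/2+o(1)$.

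**Need for locality.** In the same example, take $\epsilon=n^{-1/8}$ and one clique for each value of the copy. Then $\sqrt n$ times the alignment diverges, while the accuracy tends to $1/2$. The criterion $\Lambda>1$ is therefore false for global kernels.

**Open cases.** Theorem 2 is a worst-case statement for two clusters, and particular models may be easier. We do not settle $\Lambda=1$. When different views see different contrasts, Theorem 3 still applies, but we do not know the sharp threshold. It would also be useful to remove the exponential dependence of the running time on $m$. The algorithm has not been evaluated experimentally.

## 7 Conclusion

For conditionally independent views with arbitrary local kernels, the alignment needed to guarantee clustering better than chance is given by $\sum_p\alpha_p^2/(1+\alpha_p^2)=1$. The threshold is attained by projecting each view to an optimal neighborhood kernel and fusing harmonically. Weighted combinations can fail arbitrarily far above it.

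## Appendix A: Proof of Theorem 3

Let $\mathbf W_p$ be the off-diagonal part of $\mathbf J_p$. A *word* is a sequence $w=(p_1,\dots,p_\ell)$ of views in which consecutive letters differ. Put $\mathbf W_w=\mathbf W_{p_1}\cdots\mathbf W_{p_\ell}$ and $\omega_w=\omega_{p_1}\cdots\omega_{p_\ell}$. The empty word gives $\mathbf I$ and $1$.

Let $h_p=\omega_p/(1-c+\omega_p)$. Eq. (10) gives $\sum_ph_p\le1$, so
$$\omega_p\sum_{q\ne p}h_q\le\omega_p(1-h_p)=(1-c)h_p.$$
By induction, the words of length $\ell$ that start with $p$ have total weight $O((1-c)^\ell h_p)$. Hence

$$\sum_{|w|=\ell}\omega_w=O\big((1-c)^\ell\big).\tag{12}$$

### A.1 Words of bounded length

The proof of the next proposition adapts the colored component argument of [23] to permutations within clusters.

**Proposition 3.** Fix $\ell$, and let $\mathcal W$ be a set of words of length $\ell$.

(a) Let $(p_1,\dots,p_\ell)$ be a nonempty word. If each $\mathbf X_j$ is almost local, has zero diagonal and belongs to view $p_j$, then $\mathbb E\|\mathrm{diag}(\mathbf X_1\cdots\mathbf X_\ell)\|_\tau^2=o(1)$.

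(b) $\mathbb E\|\sum_{w\in\mathcal W}\mathbf W_w\|_\tau^2\le\sum_{w\in\mathcal W}\omega_w+o(1)$.

(c) Let $\xi$ be almost bounded and belong to view $q$, with $\mathbf P\xi=0$. If no word of $\mathcal W$ ends in $q$, then w.h.p. $z=\sum_{w\in\mathcal W}\mathbf W_w\xi$ satisfies

$$\|z\|_n^2\le c_0^{-1}\|\xi\|_n^2\sum_{w\in\mathcal W}\omega_w+o(1),\qquad\|\mathbf Pz\|_n=o(1).$$

(d) If $x$ is bounded and belongs to view $p\ne q$, then w.h.p. $\langle x,\mathbf A_qx\rangle=\langle\mathbf Px,\mathbf A_q\mathbf Px\rangle+o(1)$.

*Proof.* By approximating before relabeling, we may assume that all row and column sums and all vector entries are bounded. The approximants can be chosen to keep symmetry, zero diagonals and zero cluster means.

We first note a concentration property. Composing one $\sigma_p$ with a transposition changes a matrix by $O(1)$ in entrywise $\ell_1$ norm, and changes a vector in two entries. It therefore changes $\|z\|_n^2$, the cluster means of $z$ and $\langle x,\mathbf A_qx\rangle$ by $O(1/n)$. Revealing the permutations one value at a time, Azuma's inequality shows that these quantities concentrate. So it suffices to compute expectations. Part (d) follows from $\mathbb E\,x_ix_j=(\mathbf Px)_i(\mathbf Px)_j+O(1/n)$ for $i\ne j$.

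For the other parts, expand the products as sums over one walk, or over two walks with a common start, with a prefactor $1/n$. Group the terms by which indices coincide and which clusters they lie in. Each such pattern is a connected loopless multigraph on a vertex set $V$, with edges colored by views. Call a connected component of the edges of one color a *piece*.

The expectation of a term factorizes over views. The factor of view $p$ is an average over the cluster-preserving injections of $V$ into the samples. Sum along a spanning tree of each piece and bound the other entries by constants. A piece with $b$ vertices then contributes $O(n^{1-b})$. So the whole pattern contributes, even in absolute value,

$$O\big(n^{\#V-1-\sum_{\rm pieces}(b-1)}\big).$$

The incidence graph between vertices and pieces is connected and has $\sum b$ edges. The exponent is therefore zero if this graph is a tree, and negative otherwise. Only trees need be considered. A walk that follows a word never backtracks in the incidence graph, because consecutive vertices and consecutive colors differ. In a tree it is thus the unique path between its ends.

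In particular, no such walk is closed. The mean absolute diagonal entry in (a) therefore has expectation $O(1/n)$. These entries are bounded, which proves (a).

In (b) the two walks have the same ends, so they coincide, colors included. The terms are then products of squares, and dropping injectivity only increases their sum. A word $w$ contributes at most

$$(1+o(1))\sum_{a_0,\dots,a_\ell}\frac{n_{a_0}}n\prod_{j=1}^\ell V_{p_j}(a_{j-1},a_j),\qquad V_p(a,a')=\frac1{n_a}\sum_{i\in\mathcal C_a,\,i'\in\mathcal C_{a'}}(\mathbf W_p)_{ii'}^2.$$

The row sums of $V_p$ are at most $\omega_p$, which proves (b).

In (c) each walk carries a factor $\xi$ at its end. The walks have equal length and last letters other than $q$, so neither end lies in a piece of color $q$. If the ends coincide, so do the walks. The bound of (b) is then multiplied by a cluster mean of $\xi^2$, which is at most $\|\xi\|_n^2/c_0$. If the ends differ, average the position of one end in view $q$ over the unused samples of its cluster. Since $\mathbf P\xi=0$, this gives a factor $O(1/n)$. The same argument with a single walk shows that the cluster means of $z$ have expectation $O(1/n)$. ∎

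### A.2 A Gaussian field

In this subsection and the next, we take $\mathbf J_p=\mathbf I+\mathbf W_p$. This changes $\mathbf F$ by $o(1)$ in operator norm, so Proposition 5 also holds for the original $\mathbf F$.

**Proposition 4.** There is a positive definite $\boldsymbol\Sigma$, depending on the $\sigma_p$, such that $\|\boldsymbol\Sigma\|\le\log n$, $\tau(\mathbf F\boldsymbol\Sigma)\le1$, and w.h.p.

$$\frac1n\sum_i|\boldsymbol\Sigma_{ii}-1|=o(1),\qquad\tau(\log\boldsymbol\Sigma)=\sum_p\tau(\log\mathbf J_p)+o(1).\tag{13}$$

*Proof.* Fix $\delta\in(0,1)$ and choose $\ell$ with $(1-c)^\ell\le\delta^2$. All $O(\cdot)$ bounds below hold for large $n$, with constants independent of $\delta$ and $\ell$.

For $\theta\in[0,1]$, let $\mathbf J_{p,\theta}=\mathbf I+\theta\mathbf W_p$ and let $\mathbf F_\theta$ be the corresponding fused matrix. Let $\mathbf R=\sum_{|w|\le\ell}\theta^{|w|}\mathbf W_w$. Let $\mathbf R_p$ be the part of this sum over words that do not start with $p$. Let $\mathbf T_p$ be the sum of $\theta^{\ell+1}\mathbf W_w$ over words of length $\ell+1$ that start with $p$. Then

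$$\mathbf J_{p,\theta}\mathbf R_p=\mathbf R+\mathbf T_p,\qquad\sum_p\mathbf R_p=\mathbf I+(m-1)\mathbf R.\tag{14}$$

Hence $\mathbf F_\theta\mathbf R=\mathbf I-\mathbf T$, where $\mathbf T=\sum_p\mathbf J_{p,\theta}^{-1}\mathbf T_p$. By Proposition 3(b), Eq. (12) and the triangle inequality, $\mathbb E\|\mathbf R\|_\tau^2=O(1)$ and $\mathbb E\|\mathbf T_p\|_\tau^2=O(\delta^2)$.

Let $\mathbf G=(\mathbf F_\theta+\mathrm i\delta\mathbf I)^{-1}$. We have $\mathbf G=\mathbf G\mathbf F_\theta\mathbf R+\mathbf G\mathbf T$, with $\|\mathbf G\mathbf F_\theta\|\le1$ and $\|\mathbf G\|\le1/\delta$. Thus $\mathbb E\|\mathbf G\|_\tau^2=O(1)$. The same identity gives $\mathbf G-\mathbf R=\mathbf G(\mathbf T-\mathrm i\delta\mathbf R)$. Writing $\|\cdot\|_1$ for the trace norm divided by $n$, Cauchy–Schwarz yields

$$\mathbb E\|\mathbf G-\mathbf R\|_1=O(\delta).\tag{15}$$

Put $\mathbf X_p=\mathbf J_{p,\theta}^{-1}\mathbf W_p$. By Eqs. (14) and (15), up to errors of expected size $O(\delta)$,

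$$\frac{d}{d\theta}\tau\big(\log(\mathbf F_\theta+\mathrm i\delta\mathbf I)\big)=-\sum_p\tau(\mathbf X_p\mathbf J_{p,\theta}^{-1}\mathbf G)\approx-\sum_p\tau(\mathbf X_p\mathbf R_p).$$

Split $\mathbf X_p$ into its diagonal and off-diagonal parts. By Proposition 3(a), each nonempty word of $\mathbf R_p$ contributes $o(1)$ against either part. The empty word contributes $\tau(\mathbf X_p)=\frac d{d\theta}\tau(\log\mathbf J_{p,\theta})$. Integrating from $\mathbf F_0=\mathbf I$, we obtain

$$\mathbb E\Big|\tau\big(\log(\mathbf F+\mathrm i\delta\mathbf I)\big)+\sum_p\tau(\log\mathbf J_p)\Big|=O(\delta).\tag{16}$$

Now take $\theta=1$ and $\boldsymbol\Sigma=(\mathbf F^2+\delta^2\mathbf I)^{-1/2}$. Then $\mathbf F\boldsymbol\Sigma\preceq\mathbf I$ and $\|\boldsymbol\Sigma\|\le1/\delta$. Write $\log(\mathbf F+\mathrm i\delta\mathbf I)=-\log\boldsymbol\Sigma+\mathrm i\boldsymbol\Theta$, where $\boldsymbol\Theta$ has spectrum in $(0,\pi)$.

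The real part of Eq. (16) gives the second claim of Eq. (13), with expected error $O(\delta)$. The imaginary part gives $\mathbb E\|\boldsymbol\Theta\|_\tau^2\le\pi\,\mathbb E\tau(\boldsymbol\Theta)=O(\delta)$. Since $\boldsymbol\Sigma=\mathbf Ge^{\mathrm i\boldsymbol\Theta}$, it follows that $\mathbb E\|\boldsymbol\Sigma-\mathbf G\|_1=O(\sqrt\delta)$.

The norm $\|\cdot\|_1$ dominates the mean absolute diagonal entry, and $\mathbb E\|\mathrm{diag}\,\mathbf R-\mathbf I\|_\tau=o(1)$ by Proposition 3(a). With Eq. (15), this gives the first claim, with expected error $O(\sqrt\delta)$. Finally, let $\delta\to0$ slowly enough as $n\to\infty$. ∎

### A.3 No spurious directions

The next proposition is the central step. We compare an upper bound on the expectation of a Gaussian integral with a lower bound on its actual value. One bounded negative direction unrelated to the clusters would make the integral exponentially too large.

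**Proposition 5.** For each $\epsilon>0$, w.h.p. every $u$ with $\|u\|_\infty\le1$ and $\mathbf Pu=0$ satisfies $\langle u,\mathbf Fu\rangle\ge-\epsilon$.

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\psi_p$ be the density of $\mathcal N(0,\mathbf J_p)$ with respect to $\gamma$. Fix $h\in(0,1)$ and define the deterministic sets

$$\mathcal B(x)=\Big\{x':\min_{\sigma\in\mathcal G}\|x'-\sigma x\|_n\le h^4\Big\},\qquad\mathcal S=\Big\{x:\|x\|_n\le3,\ \gamma(\mathcal B(x))\ge\tfrac14e^{-h^4n}\Big\}.$$

Put $Z=\int_{\mathcal S}\prod_p\psi_p\,d\gamma$. The constants $C$ below do not depend on $h$.

i) **Upper bound.** The function $\bar\psi_p=\mathbb E\psi_p$ is $\mathcal G$-invariant and has $\gamma$-integral one. Since $\|\mathbf J_p^{-1}\|$ is bounded, $\log\psi_p$ is $Cn$-Lipschitz for $\|\cdot\|_n$ on the ball of radius $4$. The same is then true of $\log\bar\psi_p$. For $x\in\mathcal S$, it follows that

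$$1\ge\int_{\mathcal B(x)}\bar\psi_p\,d\gamma\ge\tfrac14e^{-Ch^4n}\,\bar\psi_p(x).$$

The views are independent, so $\mathbb EZ=\int_{\mathcal S}\prod_p\bar\psi_p\,d\gamma\le4^me^{Ch^4n}$. By Markov's inequality, w.h.p.

$$\log Z\le Ch^4n+o(n).\tag{17}$$

ii) **A shifted field lies in $\mathcal S$.** Fix permutations for which Eq. (13) holds, and fix any $u$ as in the statement. Let $x=hu+g$ with $g\sim\mathcal N(0,\boldsymbol\Sigma)$. We claim that $x\in\mathcal S$ with probability $1-o(1)$, uniformly in these choices.

Let $\nu_a$ be the law of $hU_a+g_0$, where $U_a$ is a uniformly chosen entry of $u$ on $\mathcal C_a$ and $g_0$ is an independent standard normal. Let $x'$ be independent of $x$, with independent entries of law $\nu_a$ on $\mathcal C_a$. The laws on $[-1,1]$ form a compact set, so it suffices to prove the claim along sequences on which the law of each $U_a$ converges.

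For a Lipschitz function $\varphi$, the average of $\varphi(x_i)$ over $\mathcal C_a$ has mean $\int\varphi\,d\nu_a+o(1)$ by Eq. (13). Its variance is $O(\|\boldsymbol\Sigma\|/n)$ by the Gaussian Poincaré inequality. The average of $x_i^2$ likewise has the correct limiting mean, and has variance $O(\log^2n/n)$.

So on each cluster, the empirical law of $x$ approaches $\nu_a$ in quadratic Wasserstein distance, in probability. The same holds for $x'$ by the law of large numbers. Sorting within clusters shows that $\min_\sigma\|x'-\sigma x\|_n\to0$ in probability. Hence, with probability $1-o(1)$, we have both $\|x\|_n\le3$ and $\mathbb P(x'\in\mathcal B(x)\mid x)\ge1/2$.

The density of $\nu_a$ with respect to $\mathcal N(0,1)$ has second moment $\mathbb Ee^{h^2U_aU_a'}$, where $U_a'$ is an independent copy of $U_a$. This is at most $1+h^4$, because $\mathbb EU_a=0$ and $|U_a|\le1$. Cauchy–Schwarz now gives
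$$\tfrac14\le\gamma(\mathcal B(x))\,(1+h^4)^n,$$
which proves the claim.

iii) **Lower bound.** Changing measure from $\gamma$ to the law of $x$ gives $Z=\mathbb E_g[e^\Psi\mathbf 1_{x\in\mathcal S}]$, where

$$2\Psi=-x^\top\mathbf Fx+g^\top\boldsymbol\Sigma^{-1}g+\log\det\boldsymbol\Sigma-\sum_p\log\det\mathbf J_p.$$

By Proposition 4, $\mathbb E_g[2\Psi]\ge-h^2n\langle u,\mathbf Fu\rangle-o(n)$. The variance of $\Psi$ is $O(n\log^2n)$. By Chebyshev's inequality and step ii),

$$\log Z\ge-\tfrac12h^2n\langle u,\mathbf Fu\rangle-o(n).$$

This holds for all $u$ at once. Comparing with Eq. (17) gives $\langle u,\mathbf Fu\rangle\ge-2Ch^2-o(1)$. Take $h$ small. ∎

### A.4 Completion of the proof

We return to the original $\mathbf J_p$. For a unit vector $y\in\mathcal Y$, put $y_p=\mathbf B_p^{-1}y$ and $\xi_p=\mathbf J_py_p-y$. The map $\mathbf B_p$ does not depend on $\sigma_p$. Hence $\xi_p$ is almost bounded and belongs to view $p$, and $\mathbf P\xi_p=0$. Define

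$$x=y+\sum_{wq:\ |w|\le\ell}\mathbf W_w\xi_q,$$

where $wq$ ranges over nonempty words and $q$ is the last letter.

Let $x_p$ be the part of the sum over words $wq$ that do not start with $p$. Let $e_p$ be the sum of $\mathbf W_w\xi_q$ over words $wq$ that start with $p$ and have $|w|=\ell+1$. As in Eq. (14),

$$\mathbf J_p(y_p+x_p)=x+e_p+o(1),\qquad\sum_px_p=(m-1)(x-y),$$

where the $o(1)$ is in $\|\cdot\|_n$ and comes from the diagonal of $\mathbf J_p$. Therefore

$$\mathbf Fx=\boldsymbol\Gamma y-\sum_p\mathbf J_p^{-1}e_p+o(1).$$

By Proposition 3(c) and Eq. (12), w.h.p.
$$\|x\|_n\le C,\qquad\|e_p\|_n\le C(1-c)^{\ell/2},\qquad\|\mathbf Px-y\|_n=o(1),$$
with $C$ independent of $\ell$.

Given $\epsilon>0$, take $\ell$ large. The vector $x$ is almost bounded, so we may replace it by a nearby bounded vector and then correct its cluster means. Do this for an orthonormal basis of $\mathcal Y$ and extend linearly. W.h.p. we obtain a linear map $y\mapsto x(y)$ with $\mathbf Px(y)=y$ and

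$$\|x(y)\|_n\le C\|y\|_n,\qquad\|x(y)\|_\infty\le M_\epsilon\|y\|_n,\qquad\|\mathbf Fx(y)-\boldsymbol\Gamma y\|_n\le\epsilon\|y\|_n.$$

Here $C$ is independent of $\epsilon$. Thus $\langle x(y),\mathbf Fx(y)\rangle=\langle y,\boldsymbol\Gamma y\rangle+O(\epsilon\|y\|_n^2)$, which proves (ii).

For (i), let $x\perp\mathbf 1$ have $\|x\|_\infty\le M$. Put $y=\mathbf Px$ and $u=x-x(y)$. Then $u$ is bounded, $\mathbf Pu=0$ and $\|u\|_n=O(M)$. Expand

$$\langle x,\mathbf Fx\rangle=\langle u,\mathbf Fu\rangle+2\langle u,\mathbf Fx(y)\rangle+\langle x(y),\mathbf Fx(y)\rangle.$$

The first term is at least $-\epsilon$, by Proposition 5 after rescaling. The second is $O(\epsilon M^2)$, because $\langle u,\boldsymbol\Gamma y\rangle=0$. The third is $\langle y,\boldsymbol\Gamma y\rangle+O(\epsilon M^2)$. Since $\epsilon$ is arbitrary, (i) follows. ∎

## Appendix B: Proof of Theorem 2

i) **The model.** Choose $\lambda_p\in(0,1)$ so that $\chi_p=2\lambda_p^2/(1-\lambda_p^2)$ exceeds $\alpha_p^2$ while $\Lambda'=\sum_p\chi_p/(1+\chi_p)<1$. Let

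$$\mathsf M_\lambda(z)=2^{-n}\prod_{j<n}(1+\lambda z_jz_{j+1})$$

be the law of the symmetric Markov chain on $\{\pm1\}^n$. Let $n$ be even and let $y$ be a uniform balanced sign vector.

Each view independently arranges the samples on a line. It picks an ordering $\pi$ with probability proportional to $\mathsf M_{\lambda_p}(y\circ\pi)$. For two samples at distance $j\ge1$ in this ordering, the entry of $\mathbf A_p$ is $\lambda_p^j$. Thus $\mathbf I+\mathbf A_p$ is a Laplacian kernel, Assumption 1 holds, and $\|\mathbf A_p\|_\tau^2\le\chi_p$.

The ordered labels have law $\mathsf M_{\lambda_p}$ conditioned on balance. Balance has probability $e^{-o(n)}$. Indeed, by Chebyshev's inequality the first $n-\lceil n^{2/3}\rceil$ signs usually sum to at most $n^{2/3}$ in absolute value. The remaining signs can then be forced at cost $e^{-O(n^{2/3})}$.

Without the conditioning, $\langle y,\mathbf A_py\rangle$ has mean $\chi_p+o(1)$. It is a function of the independent products $z_jz_{j+1}$, with differences $O(1/n)$. Azuma's inequality gives exponentially small deviations, which survive the conditioning. So $\langle y,\mathbf A_py\rangle\to\chi_p$ in probability, and view $p$ has strength at least $\alpha_p$.

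ii) **A deviation bound.** Let $I(\rho)$ be the relative entropy of a sign with mean $\rho$ from a uniform sign. We claim that, for $\kappa\in(0,1)$,

$$\mathsf M_\kappa\Big(\frac1n\sum_jz_j=\rho\Big)\le\exp\Big(-n\,\frac{1-\kappa}{1+\kappa}\,I(\rho)\Big).\tag{18}$$

Let $\nu$ be $\mathsf M_\kappa$ conditioned on this event. Let $D$, $D_j$ and $D_{j,j+1}$ be the relative entropies, from $\mathsf M_\kappa$, of $\nu$ and of its one-site and two-site marginals. The probability in Eq. (18) is $e^{-D}$. The chain rule and convexity give
$$D\ge D_1+\sum_{j<n}(D_{j,j+1}-D_j).$$

Bonami's hypercontractive inequality [27] states that $\mathbb E\,\varphi(z)\varphi'(z')\le\|\varphi\|_{1+\kappa}\|\varphi'\|_{1+\kappa}$ for uniform signs $z,z'$ with correlation $\kappa$. Apply it to the $(1+\kappa)$-th roots of the two marginal densities. The variational formula for relative entropy then gives $D_{j,j+1}\ge(D_j+D_{j+1})/(1+\kappa)$.

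Hence $D\ge\frac{1-\kappa}{1+\kappa}\sum_jD_j$. Convexity of $I$ gives $\sum_jD_j\ge nI(\rho)$, which proves Eq. (18).

iii) **The second moment.** Let $\mathbb E_0$ refer to independent uniform orderings, and let $\mathcal L_y$ be the likelihood ratio of the $m$ orderings given $y$. By step i),
$$\mathcal L_y\le e^{o(n)}\prod_p2^n\mathsf M_{\lambda_p}(y\circ\pi_p).$$

Suppose $\langle y,y'\rangle=\rho$. Under a uniform ordering, $(y\circ\pi,y'\circ\pi)$ is uniform on the balanced pairs with overlap $\rho$. There are $4^ne^{-nI(\rho)+o(n)}$ such pairs. The entrywise product of two independent $\mathsf M_\lambda$ chains has law $\mathsf M_{\lambda^2}$, and $(1-\lambda_p^2)/(1+\lambda_p^2)=1/(1+\chi_p)$. Eq. (18) therefore gives

$$\mathbb E_0[\mathcal L_y\mathcal L_{y'}]\le e^{o(n)}\prod_p\exp\Big(nI(\rho)-\frac{nI(\rho)}{1+\chi_p}\Big)=e^{n\Lambda'I(\rho)+o(n)}.$$

Two independent balanced vectors have overlap $\rho$ with probability $e^{-nI(\rho)+o(n)}$. So for every $\epsilon\in(0,1)$,

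$$\mathbb E_{y,y'}\mathbb E_0\big[\mathcal L_y\mathcal L_{y'}\mathbf 1_{|\langle y,y'\rangle|\ge\epsilon}\big]\le e^{-2bn+o(n)},\qquad b=\tfrac12(1-\Lambda')I(\epsilon)>0.\tag{19}$$

iv) **No estimator succeeds.** We use the planting argument of [28]. Let $\mathcal L=\mathbb E_y\mathcal L_y$, and let $y'$ be drawn from the posterior given the orderings. Relative to independent uniform choices, the joint density of $y$, $y'$ and the orderings is $\mathcal L_y\mathcal L_{y'}/\mathcal L$.

The event $\mathcal L<e^{-bn}$ has probability at most $e^{-bn}$. Outside it, Eq. (19) bounds the probability of $|\langle y,y'\rangle|\ge\epsilon$ by $e^{-bn+o(n)}$. Hence $\mathbb E\langle y,y'\rangle^2\to0$.

Let $\mathbf M$ be the posterior mean of $yy^\top$. For any estimator $S$,

$$\mathbb E\langle\mathbf 1_S,y\rangle^2\le\frac{\mathbb E\|\mathbf M\|_F}{n}\le\big(\mathbb E\langle y,y'\rangle^2\big)^{1/2}\to0.$$

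The left side of Eq. (9) equals $2|\langle\mathbf 1_S,y\rangle|$, which completes the proof. ∎
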